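# The exact cost of reaching the region of quadratic convergence of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strongly convex functions with Lipschitz-continuous gradient and Hessian. We find, with sharp leading constants, the number of oracle calls needed to enter the region of quadratic convergence of Newton's method, both with and without Hessians. This answers a question of Nesterov. Beyond an explicit distance from the solution, Hessians do not improve the rate of the best gradient method, even by a constant factor. Within this distance, gradient methods themselves can be made $\sqrt2$ times faster than their classical optimal rate, and no faster. The same technique shows that on convex functions with Lipschitz-continuous gradient and Hessian, the minimax error after $N$ gradient calls is $(\frac12+o(1))L_2R^2/N^2$. This is half of the guarantee of the optimized gradient method.

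**Keywords:** convex optimization, Newton's method, heavy-ball method, worst-case complexity, lower complexity bounds, condition number.

## 1 Introduction

**Motivation.** Consider the unconstrained minimization of a function $f$ with minimizer $x^*$, starting from $x_0$, where
$$\sigma_2I\preceq\nabla^2f(x)\preceq L_2I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_3\|x-y\|,\qquad \|x_0-x^*\|\le R. \tag{1.1}$$
For $\sigma_2>0$, the cubic regularization of Newton's method converges quadratically in the region
$$\mathcal Q_f=\{x:\ f(x)-f(x^*)\le\sigma_2^3/(2L_3^2)\}.$$
Almost all the work is therefore done in the first stage, before $\mathcal Q_f$ is reached. Its cost depends on two numbers,
$$\kappa=L_2/\sigma_2,\qquad Q=L_3R/\sigma_2 .$$
Nesterov [15, Section 8] observed that his accelerated second-order scheme pays a power of $Q$ for this stage, while the fast gradient method pays only $\sqrt\kappa$ times a logarithm. He asked whether second-order schemes bring any advantage here.

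Partial answers are known. Arjevani, Shamir and Shiff [2] proved a lower bound of order $\min\{\sqrt\kappa,Q^{2/7}\}$. The order $Q^{2/7}$ is attained by the methods of [6, 11], which refine that of [13]. However, this lower bound stops growing at $Q=\kappa^{7/4}$. A bound of order $\sqrt\kappa\ln\frac1\epsilon$ was proved in [1], following a remark in [14], but without control of $L_3$.

When $L_3$ is unrestricted, gradient methods are understood exactly. The best contraction factor is $1-\kappa^{-1/2}$ [8, 18], and for $\sigma_2=0$ the minimax error is $(1+o(1))L_2R^2/N^2$ [7, 10]. For twice continuously differentiable functions, better asymptotic factors are known [17, 19]. They come from linearization at $x^*$ and do not describe the first stage.

In this paper we compute both sides of Nesterov's comparison. Let $N_1$ be the least worst-case number of calls with which a deterministic method finds a point of $\mathcal Q_f$ using values and gradients. Let $N_2$ be the same number when the oracle also returns Hessians. The parameters in (1.1) are known and the dimension is arbitrary. We prove that
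$$N_2=\frac{\ln_+(Q/\kappa^{7/4})}{-\ln(1-\kappa^{-1/2})}+O(\sqrt\kappa) \tag{1.2}$$
uniformly in $\kappa>1$ and $Q\ge1$. As $\kappa\to\infty$ and $Q\to\infty$,
$$N_1=(1+o(1))\sqrt\kappa\Big[\ln_+\frac{Q}{\kappa^{7/4}}+\frac1{\sqrt2}\ln\min\{Q,\kappa^{7/4}\}\Big]. \tag{1.3}$$

The factor $1/\sqrt2$ describes a new regime. It begins at a distance where the Lipschitz condition still allows the Hessian to change completely within one iteration. It also appears without strong convexity. For $\sigma_2=0$ and fixed $L_2,L_3,R>0$, the minimax value of $f(x)-f(x^*)$ after $N$ first-order calls is
$$\mathcal E_N=\Big(\frac12+o(1)\Big)\frac{L_2R^2}{N^2},\qquad N\to\infty. \tag{1.4}$$

**Contents.** Section 2 collects the tools. The main one says that the Hessian of a convex function is almost constant in the middle of a long flat segment. Section 3 proves (1.2). In Section 4 we analyze a block of heavy-ball steps, and in Section 5 we use it to obtain the upper bounds in (1.3) and (1.4). Section 6 gives the matching lower bounds. Section 7 discusses the results.

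**Notation.** Norms are Euclidean, and $\ln_+=\max\{\ln,0\}$. We normalize $L_2=1$ and write $\sigma=\sigma_2$ and $f^*=f(x^*)$. Put
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Recall that $\|\nabla f(x)-\nabla f(y)\|^2\le2D(x,y)$. The letters $C$, $C_m$, $C_\eta$ denote constants that depend only on their subscripts and may change from line to line.

## 2 Auxiliary results

In the first two lemmas, $f$ satisfies (1.1) with $\sigma\ge0$.

**Lemma 1** *Let $S\ge1$, $B>0$ and $D(x\pm Sd,x)\le B$. Then*
$$\|\nabla^2f(x+sd)-\nabla^2f(x)\|\le\tfrac1S+3(L_3^2B)^{1/3},\qquad s\in[0,1].$$

Note that the bound does not involve $\|d\|$.

**Proof:** Take points $p_0,p_1$ and $p=(1-\theta)p_0+\theta p_1$, $\theta\in[0,1]$, in the segment $[x-Sd,x+Sd]$. The function
$$J(w)=(1-\theta)f(p_0+w)+\theta f(p_1+w)-f(p+w)$$
is nonnegative, $J(0)\le B$, and its H is $2L_3$-Lipschitz, where we write H for the Hessian $\nabla^2J$. For $\|h\|=1$ and $t>0$,
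$$0\le J(th)+J(-th)\le2B+t^2\langle\nabla^2J(0)h,h\rangle+\tfrac23L_3t^3 .$$
Choosing $t^3=B/L_3$ and using $0\preceq\nabla^2f\preceq I$, we get
$$\nabla^2f(p)\preceq\nabla^2f(p_0)+\big(\theta+3(L_3^2B)^{1/3}\big)I.$$
Apply this to $(p_0,p,p_1)=(x,x+sd,x+Sd)$ and to $(x+sd,x,x-Sd)$. In both cases $\theta\le1/S$. □

The next lemma bounds the error of the trapezoidal rule along a step that may be very long.

**Lemma 2** *Let $\|\nabla^2f-H\|\le\varepsilon$ on the balls of radius $\rho$ around $p-d$, $p$ and $p+d$, for a fixed matrix $H$. Let $y=p+w$ and $y'=p+d+w'$, where $\|w\|,\|w'\|\le\rho$. Then*
$$f(y')-f(y)-\tfrac12\langle\nabla f(y)+\nabla f(y'),y'-y\rangle\le f(p+d)-2f(p)+f(p-d)+4\varepsilon\rho^2 .$$

**Proof:** Put $\delta=w'-w$ and $J(w)=f(p+d+w)-2f(p+w)+f(p-d+w)\ge0$. By convexity,
$$\langle\nabla f(y),d\rangle\ge f(y)-f(y-d),\qquad\langle\nabla f(y'),d\rangle\ge f(y')-f(y'-d).$$
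Hence twice the left-hand side of the claim is at most
$$J(w)+D(y+\delta,y)-D(y'-\delta,y').$$
Each of the two divergences is within $\frac\varepsilon2\|\delta\|^2$ of $\frac12\langle H\delta,\delta\rangle$, so their difference is at most $4\varepsilon\rho^2$. Since $\|\nabla^2J\|\le4\varepsilon$ on the ball of radius $\rho$,
$$J(w)\le J(w)+J(-w)\le2J(0)+4\varepsilon\rho^2. \qquad\square$$

Our hard functions are obtained by two smoothing operations. The first is the Moreau envelope of a convex function $P$,
$$e_\lambda P(u)=\min_y\{P(y)+\tfrac\lambda2\|y-u\|^2\}.$$
It is convex, and its gradient is $\lambda$-Lipschitz. This gradient equals $\lambda(u-y)\in\partial P(y)$, where the minimizer $y$ is called the proximal point of $u$. Directly from the definition:

> If $P'\le P$, and $P'=P$ at the proximal point of $u$ for $P'$, then $e_\lambda P'(u)=e_\lambda P(u)$.  (2.1)

The second operation is averaging over a cube, as in [5]. Put $h_\nu(u)=\mathbb E\,h(u+\zeta)$, where the coordinates of $\zeta$ are independent with density $\frac1\nu\cos^2\frac{\pi t}{2\nu}$ on $[-\nu,\nu]$.

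**Lemma 3** *If $h$ is convex with $\lambda$-Lipschitz gradient, then so is $h_\nu$. Moreover, $\nabla^2h_\nu$ is $\frac{\pi\lambda}\nu$-Lipschitz.*

**Proof:** The first claim is clear. Let $p$ be the density of $\zeta$. The coordinates of $\nabla\ln p(\zeta)$ are independent, centered, and have variance $\pi^2/\nu^2$. Thus $\int|\langle\nabla p,v\rangle|\le\pi/\nu$ for $\|v\|=1$. It remains to differentiate the kernel in $\nabla^2h_\nu=\nabla^2h*p$. □

The following resisting-oracle argument is standard [2, 14].

**Lemma 4** *Let $f=\frac\sigma2\|\cdot\|^2+h$, and let $\{0\}=E_0\subset\dots\subset E_N$ be coordinate subspaces. Assume that $\nabla h(x)\in E_{i+1}$ whenever $x\in E_i$, $i<N$. Then, for any deterministic first-order method making $N$ calls in sufficiently high dimension, there is a matrix $U$ with orthonormal columns such that the output $x$ on the function $\frac\sigma2\|x\|^2+h(U^Tx)$ satisfies $U^Tx\in E_N$. If the range of $\nabla^2h(x)$ also lies in $E_{i+1}$, the same holds for second-order methods.*

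**Proof:** After query $i+1$, choose the columns corresponding to $E_{i+1}\ominus E_i$ orthogonal to all previous columns and to all queries made so far. The answer involves only columns already chosen. At the end, choose the remaining columns orthogonal also to the output. □

Finally, we use three known methods.

- **Fast gradient method** (FGM) [3, 16]. From a point at distance at most $r$ from $x^*$, $k$ calls give a point $x$ with $f(x)-f^*\le2r^2/k^2$ and $\|x-x^*\|\le r$. In particular, $\lceil2\sqrt\kappa\rceil$ calls give $f(x)-f^*\le\sigma r^2/2$. With restarts, it halves the distance to $x^*$ in $O(\sqrt\kappa)$ calls.
- **Triple momentum method** [18]; see the potential function in [3, Chapter 4]. From $x$, $k+1$ calls give a point $z$ with $\|z-x^*\|^2\le3(1-\kappa^{-1/2})^{2k}(f(x)-f^*)/\sigma$.
- **Optimal second-order method** [6, 11]. From distance $r$, $k$ calls give $f(x)-f^*\le CL_3r^3/k^{7/2}$.

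## 3 Complexity of second-order schemes

**Theorem 1** *Formula (1.2) holds, with an absolute constant in the remainder.*

**Proof:** Put $q=\kappa^{-1/2}$.

*Upper bound.* Make $\lceil2\sqrt\kappa\rceil$ steps of FGM. Then run the triple momentum method until the guaranteed distance $r$ satisfies $L_3r/\sigma\le\kappa^{7/4}$. The cost so far is at most the right-hand side of (1.2). From now on, $O((L_3r/\sigma)^{2/7})$ second-order calls give $f(x)-f^*\le\sigma r^2/8$, and thereby halve $r$. Repeating this until $\mathcal Q_f$ is reached costs $O(\sqrt\kappa)$ calls.

*Lower bound.* We use a function of the type introduced by Drori and Taylor [8], with a margin that leaves room for averaging. Let $\nu=\pi/L_3$ and $\lambda=1-q^2$. Define
$$\xi_{n+1}=0,\qquad(1-q)\xi_k=\xi_{k+1}+2\nu,\qquad x^*=(\xi_1,\dots,\xi_n). \tag{3.1}$$
Let $s_{n+1}=0$ and
$$s_k=-q(1-q)\xi_ke_k+q^2\sum_{i>k}\xi_ie_i,\qquad k\le n,$$
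where $e_i$ are the coordinate vectors of $\mathbb R^n$. Put $P_k(y)=\langle s_k,y\rangle-\nu\|s_k\|_1$ and $P=\max_{k\le n+1}P_k$. Consider
$$f(x)=\tfrac\sigma2\|x\|^2+h(x),\qquad h(x)=(e_\lambda P)_\nu(x-x^*)-\sigma\langle x^*,x\rangle .$$
By Lemma 3, $f$ has the smoothness required in (1.1). The function $e_\lambda P$ is nonnegative and vanishes on $[-\nu,\nu]^n$, so $x^*$ minimizes $f$.

Suppose that $|x_k|\le\nu$ for all $k\ge i$. Let $y$ be the proximal point of $x-x^*$ for $\max_{k\le i}P_k$. Then $y=x-x^*-s/\lambda$ with $s\in\operatorname{conv}\{s_1,\dots,s_i\}$. Therefore
$$y_k\le\nu-(1-q)\xi_k/\lambda\quad(k\ge i),\qquad y_k\ge-\nu-\xi_k/\lambda\quad(k>i).$$
Fix $k\ge i$ and write $a=(1-q)\xi_k$, $b=\xi_{k+1}$. Since $s_{k+1}-s_k=q(ae_k-be_{k+1})$,
$$P_{k+1}(y)-P_k(y)\le q(a+b)\Big(2\nu-\frac{a-b}\lambda\Big)\overset{(3.1)}<0 .$$
By (2.1), the pieces with $k>i$ can be dropped near $x-x^*$. Moreover, for $k\le i$ the vector $s_k-\sigma x^*$ lies in $E_i=\operatorname{span}\{e_1,\dots,e_i\}$. Thus, near any point of $E_{i-1}$, the function $h$ depends only on the first $i$ coordinates.

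By Lemma 4, after $n-1$ calls the distance to the minimizer is at least $\xi_n>\sigma/L_3$. Such a point lies outside $\mathcal Q_f$. Finally, (3.1) gives $\xi_k+2\nu/q=(2\nu/q)(1-q)^{k-n-1}$, whence
$$\|x^*\|\le2\nu q^{-3/2}(1-q)^{-n}.$$
So we can take $x_0=0$ and any $n$ with $(1-q)^{-n}\le Q/(2\pi\kappa^{7/4})$. □

## 4 A block of heavy-ball steps

The iteration $y_{t+1}=2y_t-y_{t-1}-4\nabla f(y_t)$ is the frictionless limit of Polyak's method [17]. That method is not accelerated on general convex functions [9], so we use the iteration only as a trial, with a safe alternative. Its energy error is the error of the trapezoidal rule. This fact was used for nonconvex problems in [12], with a bound in terms of the step length. We replace that bound by Lemmas 1 and 2.

Fix an integer $j\ge2$, put $m=j^2$, and let $\vartheta>0$ be a tolerance. The constant $W=W(m)$ is chosen in the proof of Lemma 5. Given a point $x$ and a displacement $a$, we look for $x_+$, $g$ and $\Delta\ge0$ such that
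$$f(x_+)\le f(x)+\langle g,a\rangle-2m^2\|g\|^2-\Delta+\vartheta. \tag{4.1}$$

> **Block step $\mathcal B(x,a)$**
>
> **1.** Set $p=x$, $u=a/m$. Repeat $2j$ times:
> $$y=p+\tfrac12u,\qquad p\leftarrow y-\nabla f(y),\qquad u\leftarrow u-2\nabla f(y).$$
> **2.** Set $y_j=p$, $u_j=u$. For $t=j,\dots,m-1$, compute
> $$y_{t+1}=y_t+u_t-2\nabla f(y_t),\qquad u_{t+1}=u_t-2\nabla f(y_t)-2\nabla f(y_{t+1}).$$
> **3.** Set $x_+=y_m-\nabla f(y_m)$, $g=\frac1{4m}(\frac am-u_m)$, $\Delta=0$. Accept this trial if (4.1) holds, $\|\nabla f(x_+)\|^2\le W\vartheta$, and every point $y$ queried in Steps 1 and 2 satisfies
> $$\|\nabla f(y)\|^2\le W\vartheta,\qquad D(x_+,y)\le W\vartheta .$$
> **4.** Otherwise, find $x_+$ such that $g=\nabla f(x_+)$ satisfies
> $$\|x_+-x-a+4m^2g\|\le2m^2\|g\|, \tag{4.2}$$
> and set $\Delta=D(x,x_+)$.

The trial costs $m+O(j)$ calls. Step 4 is an approximate proximal step as in [13], and it costs $O(m\ln m)$ calls. Indeed, let $c=x+a$, and apply restarted FGM from $c$ to $\psi(y)=4m^2f(y)+\frac12\|y-c\|^2$, whose minimizer we call $\bar y$. Within this budget we get $\|\nabla\psi(x_+)\|\le\frac14\|\bar y-c\|$. Then $\|x_+-c\|\ge3\|\nabla\psi(x_+)\|$, which gives (4.2). In turn, (4.2) implies (4.1).

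In a trial, $g$ is a convex combination of the gradients from Steps 1 and 2. Thus, with $\Theta=\vartheta+\|g\|^2$, either outcome satisfies (4.1) and
$$\|x_+-x-a\|^2+\|\nabla f(x_+)\|^2\le C_m\Theta. \tag{4.3}$$
Also, $g$ is a convex combination of gradients at points $y$ with
$$D(x_+,y)\le C_m\vartheta,\qquad\|y-x\|\le\|a\|+C_m\sqrt\Theta. \tag{4.4}$$

We now show that almost all trials are accepted.

**Lemma 5** *For all $\eta>0$ and $A\ge1$ there is $j$ with the following property. Let $(x_{k+1},g_k,\Delta_k)=\mathcal B(x_k,a_k)$ for $0\le k<K$, and assume that*
$$\sum_k(\|g_k\|^2+\Delta_k)\le AK\vartheta,\qquad\max_k\|a_k\|^2+\sum_k\|a_{k+1}-a_k\|^2\le BK\vartheta. \tag{4.5}$$
*If $1/K$ and $L_3^2\vartheta$ are small enough in terms of $j,A,B$, then these steps use at most $(1+\eta)mK$ calls.*

**Proof:** Rescaling, we may take $\vartheta=1$, so that $L_3$ is small. We prove that at most $(2A+1)K/j$ trials are rejected. The total cost is then $mK(1+O(Aj^{-1}\ln j))$, which suffices.

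*1. Most steps lie in long flat segments.* Put $d_k=x_{k+1}-x_k$ and
$$\Lambda_k=\langle\nabla f(x_{k+1})-\nabla f(x_k),d_k\rangle\ge0 .$$
In this part, $O(\cdot)$ may depend on $j,A,B$. By (4.3) and (4.5),
$$\sum_{k=1}^K\|\nabla f(x_k)\|^2+\sum_{k=1}^{K-1}\|d_k-d_{k-1}\|^2+\max_k\|d_k\|^2=O(K).$$
Summation by parts and the Cauchy–Schwarz inequality now give $\sum_{k=1}^{K-1}\Lambda_k=O(K)$.

Fix an integer $S=S(m)$, to be chosen below. By Markov's inequality, for large $K$ all but $K/j$ indices satisfy $S<k<K-S$ and
$$\sum_{|i-k|\le S}\big(\|\nabla f(x_i)\|^2+\|d_i-d_{i-1}\|^2+\Lambda_i\big)=O(1).$$
For such $k$ and $|i-k|\le S$, we have $d_i=d_k+O(1)$ and $x_i=x_k+(i-k)d_k+O(1)$. Adding the $\Lambda$'s between $k$ and $i$, we get $\langle\nabla f(x_i)-\nabla f(x_k),d_k\rangle=O(1)$. Therefore
$$D(x_i,x_k)\le\langle\nabla f(x_i)-\nabla f(x_k),x_i-x_k\rangle=O(1).$$
Since the gradient is Lipschitz, $D(x_k\pm Sd_k,x_k)=O(1)$. By Lemma 1, for small $L_3$,
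$$\|\nabla^2f(y)-\nabla^2f(x_k)\|\le2/S,\qquad y\in[x_k,x_{k+1}]. \tag{4.6}$$
Discarding at most $2AK/j$ further indices, we also have $\|g_k\|^2+\Delta_k\le j/2$. Suppose that the trial is rejected at one of the remaining indices $k$. We show that it passes all the tests, which is a contradiction.

*2. The trial stays near the segment.* The point $x_{k+1}$ comes from Step 4. Put
$$d=d_k/m,\qquad\ell(t)=x_k+td,\qquad b(t)=D(\ell(t),x_{k+1}).$$
The convex function $b$ decreases from $b(0)=\Delta_k\le j/2$ to $b(m)=0$. Hence $\|\nabla f(\ell(t))-g_k\|\le\sqrt j$ on $[0,m]$. By (4.2), $\|a_k/m-d\|\le6m\|g_k\|$.

Assign time $i/2$ to the points of the $i$th repetition of Step 1, time $t$ to $y_t$, and time $m$ to the trial output $x_+$. Since the gradient is Lipschitz, induction over the trial gives a constant $\rho=\rho(m)$ with three properties. Each point of time $t$ is within $\rho$ of $\ell(t)$, each velocity is within $\rho$ of $d$, and each gradient has norm at most $\rho$.

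Within distance $\rho$ of the segment, $\tilde f=D(\cdot,x_{k+1})$ lies between $0$ and $C_m$. A queried point $y$ has time $t\ge\frac12$, so
$$\langle\nabla\tilde f(y),d\rangle\ge2\big(\tilde f(y)-\tilde f(y-d/2)\big)\ge-C_m .$$
As $\|x_+-y-(m-t)d\|\le2\rho$, we get $D(x_+,y)\le C_m$. None of the constants in this part depends on $W$. Thus $W(m)$ can be chosen so that all tests involving it are passed.

*3. The energy test.* Step 1 does not increase $f(p)+\frac18\|u\|^2$, because
$$f(y-\nabla f(y))\le f(p)+\tfrac12\langle\nabla f(y),u\rangle-\tfrac12\|\nabla f(y)\|^2 .$$
In Step 2, the quantity $f(y_t)+\frac18\|u_t\|^2-\frac12\|\nabla f(y_t)\|^2$ changes by exactly
$$\delta_t=f(y_{t+1})-f(y_t)-\tfrac12\langle\nabla f(y_t)+\nabla f(y_{t+1}),y_{t+1}-y_t\rangle .$$
Taking into account the final gradient step and $u_m=a_k/m-4mg$, we obtain for the trial
$$f(x_+)\le f(x_k)+\langle g,a_k\rangle-2m^2\|g\|^2+\sum_{t=j}^{m-1}\delta_t .$$
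By (4.6), for small $L_3$ Lemma 2 applies at $p=\ell(t)$ with $\varepsilon=3/S$. The second differences of $b$ telescope, and
$$\sum_{t=j}^{m-1}\delta_t\le b(j-1)-b(j)+\frac{12m\rho^2}S\le\frac{b(0)}j+\frac{12m\rho^2}S\le1$$
if $S\ge24m\rho^2$. Thus the trial also passes (4.1). □

## 5 Accelerated gradient schemes

Let $\eta>0$ be small. In the analysis we take $x^*=0$ and $f^*=0$.

**1. Strongly convex functions.** Suppose that we have a point within distance $r$ of $x^*$. Put
$$T=\frac1\eta,\qquad\tau=(1-\eta)m\sqrt{8\sigma},\qquad K=\Big\lceil\frac{2T}\tau\Big\rceil,\qquad\vartheta=\frac{\sigma r^2e^{-2T}}{2K},$$
where $m=j^2$ is given by Lemma 5 for $A=4e^{2T}/\eta$. After $\lceil2\sqrt\kappa\rceil$ steps of FGM, call the current point $x_0=z_0$. For $0\le k<K$, iterate
$$a_k=\tau(z_k-x_k),\qquad(x_{k+1},g_k,\Delta_k)=\mathcal B(x_k,a_k),\qquad z_{k+1}=z_k-\tfrac12a_k-\tfrac\tau{2\sigma}g_k. \tag{5.1}$$
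The outer recursion and its potential are modeled on the triple momentum method.

**Lemma 6** *There are $\kappa_\eta,c_\eta>0$ such that, if $\kappa\ge\kappa_\eta$ and $L_3r/\sigma\le c_\eta\kappa^{7/4}$, then this process uses at most $(1+O(\eta))T\sqrt{\kappa/2}$ calls and $\|z_K-x^*\|\le2e^{-T}r$.*

**Proof:** Rescale so that $\sigma r^2=1$. In this proof, $O(\cdot)$ may depend on $\eta$. Note that $\tau$, $\vartheta$ and $\sqrt\sigma$ have the same order. Define
$$U_k=\sigma\|z_k\|^2-\tfrac\sigma2\|x_k\|^2,\qquad V_k=f(x_k)+U_k\ge\sigma\|z_k\|^2 .$$
Then $V_0\le1$.

Assume that $\sigma\|x_k\|^2\le4$ and $\sigma\|z_k\|^2\le4$, so that $a_k=O(1)$. Let $\Theta_k=\vartheta+\|g_k\|^2$. The quantities $\tau^2$, $\tau\sqrt{\Theta_k}$ and $\tau\Theta_k$ are all $O(\sqrt\tau\,\Theta_k)$. By (4.3), (4.4) and strong convexity,
$$\tau f(x_{k+1})\le\tau\langle g_k,x_k\rangle-\tfrac{\tau\sigma}2\|x_k\|^2+O(\sqrt\tau\,\Theta_k).$$
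Expanding the squares with the help of (4.3) and (5.1), we get
$$U_{k+1}-U_k=-\tau\sigma(\|z_k\|^2-\|x_k\|^2)-\tau\langle g_k,z_k\rangle+2(1-\eta)^2m^2\|g_k\|^2+O(\sqrt\tau\,\Theta_k).$$
In particular, $\tau(U_{k+1}-U_k)=O(\sqrt\tau\,\Theta_k)$. Adding these three relations to (4.1), we obtain for large $\kappa$
$$(1+\tau)V_{k+1}\le V_k-\eta\|g_k\|^2-\Delta_k+2\vartheta. \tag{5.2}$$
Hence $V_{k+1}\le2$ and $\sum_{i\le k}(\eta\|g_i\|^2+\Delta_i)\le2$. By (4.3),
$$\|x_{k+1}\|\le\sqrt{2/\sigma}+\sum_{i\le k}O(\sqrt{\Theta_i})=\sqrt{2/\sigma}+O(\tau^{-1/2}).$$
So our assumption holds for all $k$ by induction, and (5.2) gives $V_K\le4e^{-2T}$.

The first condition in (4.5) holds by the choice of $A$. The second holds because $a_{k+1}-a_k=O(\tau+\|g_k\|)$. Finally, $L_3^2\vartheta=O((L_3r/\sigma)^2\kappa^{-7/2})$. Thus Lemma 5 bounds the cost of (5.1) by $(1+\eta)mK$, and the stated count follows. □

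**2. Convex functions.** Given a large budget $N$, put
$$K=\Big\lfloor\frac{(1-3\eta)N}m\Big\rfloor,\qquad k_0=\lceil\eta^2K\rceil,\qquad\vartheta=\frac{\eta R^2}{m^2K^3}.$$
Let $A_k=(1-\eta)m^2k^2$ and $c_k=A_{k+1}-A_k$. Obtain $x_{k_0}$ by $\lceil\eta N\rceil$ steps of FGM, and set $z_{k_0}=x_0$. For $k_0\le k<K$, iterate
$$a_k=\frac{c_k}{A_{k+1}}(z_k-x_k),\qquad(x_{k+1},g_k,\Delta_k)=\mathcal B(x_k,a_k),\qquad z_{k+1}=z_k-c_kg_k. \tag{5.3}$$

**Theorem 2** *The upper bounds in (1.3) and (1.4) hold.*

**Proof:** For (1.3), use FGM and the triple momentum method, as in Theorem 1, until $L_3r/\sigma\le c_\eta\kappa^{7/4}$. Then repeat the process of Lemma 6 until $r\le\sigma/L_3$, and finish with $\lceil2\sqrt\kappa\rceil$ steps of FGM. This gives
$$N_1\le\frac{\ln_+(Q/\kappa^{7/4})}{-\ln(1-\kappa^{-1/2})}+(1+O(\eta))\sqrt{\frac\kappa2}\,\ln\min\{Q,\kappa^{7/4}\}+C_\eta\sqrt\kappa. \tag{5.4}$$

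For (1.4), put $V_k=A_kf(x_k)+\frac12\|z_k\|^2$, so that $V_{k_0}\le(\frac12+\eta)R^2$. By (4.3) and (4.4),
$$f(x_{k+1})\le\langle g_k,x_k+a_k\rangle+C_m(\vartheta+\|g_k\|^2).$$
Multiply this by $c_k$ and add (4.1) multiplied by $A_k$. We have
$$A_ka_k+c_k(x_k+a_k)=c_kz_k,\qquad\tfrac12c_k^2=2m^2A_k(1-\eta)\big(1+\tfrac1{2k}\big)^2.$$
Hence, for large $N$,
$$V_{k+1}\le V_k-A_k(\eta\|g_k\|^2+\Delta_k-2\vartheta).$$
Therefore $V_k\le(\frac12+3\eta)R^2$, and the first condition in (4.5) holds with a constant depending only on $\eta$. Choose $m$ by Lemma 5 for this constant.

We have $\|z_k\|\le2R$, and (4.3) gives $\|x_k\|\le2R+C_\eta R/\sqrt K$. Consequently,
$$\|a_k\|\le C_\eta R/K,\qquad\|a_{k+1}-a_k\|\le C_\eta(R/K^2+\|g_k\|).$$
This gives the second condition in (4.5). Since $L_3^2\vartheta\to0$, Lemma 5 shows that the budget is respected. Finally,
$$f(x_K)\le V_K/A_K\le(\tfrac12+O(\eta))R^2/N^2.$$
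In both bounds, $\eta$ is arbitrary. □

## 6 Lower bounds for gradient schemes

Our hard function consists of long quadratic chains, which a gradient method must cross one coordinate at a time. They are joined by a nonlinear term of very small curvature.

**The chains.** Fix a small $\eta>0$ and an integer $m\ge1/\eta$. For $x=(x_0,\dots,x_m)$, let $y_i=x_i$ for $0<i<m$, and $y_i=x_i/\sqrt{\eta m}$ for $i\in\{0,m\}$. With $M=m-1+2\eta m$, define
$$\langle Ax,x\rangle=\frac{1-\eta}4\sum_{i=1}^m(y_i-y_{i-1})^2,\qquad t(x)=\sqrt M\,y_0,\qquad\varphi(x)=\sqrt M\,(y_0-y_m).$$
The matrix $A$ is tridiagonal, $A\preceq(1-\eta)I$, and $t(x)^2+\varphi(x)^2\le\frac6\eta\|x\|^2$. By the Cauchy–Schwarz inequality,
$$\langle Ax,x\rangle\ge\alpha\varphi(x)^2,\qquad\alpha=\frac{1-\eta}{4mM}=\frac{1-O(\eta)}{4m^2}. \tag{6.1}$$
The unit vector $v$ with $y_i\equiv M^{-1/2}$ satisfies $Av=0$, $t(v)=1$ and $\varphi(v)=0$.

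**The joints.** Take numbers $\gamma_0=\gamma_1\ge\dots\ge\gamma_n>\gamma_{n+1}=0$ and
$$0\le\mu_k\le\gamma_k,\qquad\beta_k\ge(1+\eta)\frac{\gamma_k^2}{2\alpha},\qquad\mu_0=0,\quad\beta_0=\beta_1 .$$
Put $\varepsilon=\eta/100$, $\tilde\alpha=\alpha/(1-\varepsilon)$, $\lambda=\alpha/\varepsilon$ and $\nu=\varepsilon\gamma_n/\alpha$.

In the variables $u=(t_0,t_1,\varphi_1,\dots,t_n,\varphi_n)$, define $P_0=\frac{\tilde\alpha}2\sum_k\varphi_k^2$ and, for $1\le i\le n+1$,
$$P_i=\frac{\tilde\alpha}2\sum_{k\ge i}\varphi_k^2+\gamma_0t_0-\gamma_it_i-\sum_{k=0}^{i-1}\Big[\mu_k\Big(t_k-\frac{\varphi_k}2\Big)+\beta_k\Big].$$
Here $\varphi_0=0$ by convention. For $0\le k\le n$,
$$P_k-P_{k+1}=\frac{\tilde\alpha}2\varphi_k^2-(\gamma_k-\mu_k)t_k-\frac{\mu_k}2\varphi_k+\gamma_{k+1}t_{k+1}+\beta_k. \tag{6.2}$$
Let $H=(e_\lambda\max_iP_i)_\nu$. For $x=(x^1,\dots,x^n)$ with $x^k\in\mathbb R^{m+1}$, substitute $t_k=t(x^k)$ and $\varphi_k=\varphi(x^k)$, and set
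$$F(t_0,x)=\frac\sigma2\|x\|^2+\frac12\sum_{k=1}^n\big(\langle Ax^k,x^k\rangle-\alpha\varphi_k^2\big)+H(u).$$
By (6.1), $F-\frac\sigma2\|x\|^2$ is convex. By Lemma 3, the Hessian of the last term, as a function of $(t_0,x)$, has norm at most $C_\eta\alpha$ and Lipschitz constant at most $C_\eta\alpha^2/\gamma_n$.

**Lemma 7** *(a) We have $\nabla F(0,0)=0$. If $x$ is supported on its first $l$ coordinates, then $\nabla_xF(t_0,x)$ is supported on the first $l+1$.*

*(b) Assume that all $\varphi_k=0$ and*
$$(\gamma_k-\mu_k)t_k-\gamma_{k+1}t_{k+1}\ge\beta_k+\eta\frac{\gamma_k^2}{2\alpha},\qquad0\le k\le n. \tag{6.3}$$
*Then $H=P_{n+1}-\frac1{2\lambda}\|\nabla P_{n+1}\|^2$ near $u$.*

**Proof:** Let $\|u'-u\|_\infty\le2\nu$.

(a) Let $i$ be the chain containing coordinate $l+1$. For the first assertion, take $i=0$. Then $t_i=\varphi_i$, and $t_k=\varphi_k=0$ for $k>i$.

Let $\hat u$ be the proximal point of $u'$ for $\max_{k\le i}P_k$. Fix $k\ge i$ and put $s=\varphi_k'$. This maximum depends on $\varphi_k$ only through $\frac{\tilde\alpha}2\varphi_k^2$. It is $\gamma_k$-Lipschitz in $t_k$ and does not involve $t_{k+1}$. Hence
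$$\hat\varphi_k=(1-\varepsilon)s,\qquad|\hat t_k-s|\le5\varepsilon\gamma_k/\alpha,\qquad|\hat t_{k+1}|\le2\varepsilon\gamma_k/\alpha .$$
By (6.2), at $\hat u$ we have
$$P_k-P_{k+1}\ge\frac{(1-\varepsilon)\alpha}2s^2-\gamma_k|s|-7\varepsilon\frac{\gamma_k^2}\alpha+\beta_k\ge(\eta-16\varepsilon)\frac{\gamma_k^2}{2\alpha}>0 .$$
So, by (2.1), the pieces after $P_i$ do not affect $H$ near $u$.

The envelope of $\frac{\tilde\alpha}2\varphi^2$ is $\frac\alpha2\varphi^2$. Thus, near $u$, the function $H-\frac\alpha2\sum_{k\ge i}\varphi_k^2$ depends only on $t_0$, on the chains before $i$, and on the first coordinate of chain $i$. For $i=0$ it is constant. Since $A$ is tridiagonal, (a) follows.

(b) Let $\hat u$ be the proximal point of $u'$ for the affine function $P_{n+1}$. Its coordinates with index $k$ differ from those of $u$ by at most $3\varepsilon\gamma_k/\alpha$. By (6.2) and (6.3), at $\hat u$,
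$$P_k-P_{k+1}\le\big(-\tfrac\eta2+8\varepsilon+9\varepsilon^2\big)\gamma_k^2/\alpha<0 .$$
It remains to apply (2.1). □

**Theorem 3** *The lower bounds in (1.3) and (1.4) hold.*

**Proof:** *1. Convex functions.* Take $\sigma=0$, $\mu_k=0$, $n=\lceil\eta^{-2}\rceil$ and $m=\lceil N/(n-1)\rceil$. For a parameter $b>0$, put
$$\gamma_k^2=\frac{2\alpha b}{k(k+1)},\qquad\beta_k=\frac{(1+\eta)b}{k(k+1)}\quad(1\le k<n),\qquad\beta_n=\frac{(1+\eta)b}n .$$
Let $\xi_k=(1+2\eta)b/(k\gamma_k)$, and let $f=F(t_0,\cdot)$ for a large fixed $t_0$. Condition (6.3) holds at $x^*=(\xi_1v,\dots,\xi_nv)$, so this point is a minimizer. Moreover,
$$\|x^*\|^2=(1+2\eta)^2\frac b{2\alpha}\sum_{k=1}^n\Big(1+\frac1k\Big)=(1+O(\eta))\frac{bn}{2\alpha}.$$
Choose $b$ so that $\|x^*\|=R$. For large $N$ the gradient is $1$-Lipschitz, and the Lipschitz constant of the Hessian is at most $C_\eta\alpha/R\le L_3$.

By Lemmas 4 and 7, we may assume that the output after $N$ calls has $x^n=0$. Using $f\ge H\ge e_\lambda P_n$ and Lemma 7(b), we get
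$$f(x)-f^*\ge\beta_n-\frac{\gamma_n^2}{2\lambda}\ge\frac bn=(1-O(\eta))\frac{R^2}{2N^2}.$$

*2. Strongly convex functions: the second term of (1.3).* Take $m=\lceil\eta\sqrt\kappa\rceil$ and $p=\sqrt{2\alpha\sigma}$. The numbers $\alpha$, $p$ and $\sigma$ are comparable, with constants depending on $\eta$. Define $\rho\in(0,1)$ by
$$1-\rho^2=(2+2\eta)\sigma/p,\qquad\text{so that}\qquad\ln\tfrac1\rho=(1+O(\eta))\,m\sqrt{2\sigma}.$$
For $1\le k\le n$, put
$$\xi_k=\rho^{k-n}\xi_n,\qquad\gamma_k=p\xi_k,\qquad\mu_k=\sigma\xi_k,\qquad\beta_k=(1+\eta)\sigma\xi_k^2 .$$
Choose $\xi_n=C_1\sigma/L_3$, with $C_1=C_1(\eta)>1$ so large that $\nabla^2F$ is $\frac12L_3$-Lipschitz. Let $n$ be the largest integer for which
$$C_2\xi_1\le\min\{R,\kappa^{3/4}/L_3\}, \tag{6.4}$$
where $C_2=C_2(\eta)$ is sufficiently large.

Let the vector $o$ represent the functional $t-\varphi/2$, and put $\bar x=\sigma(A+\sigma I)^{-1}o$. Both $A$ and $o$ are invariant under reversal of the chain, so $\varphi(\bar x)=0$. Since $Av=0$ and $\langle o,v\rangle=1$,
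$$t(\bar x)=\langle o,\bar x\rangle\ge1,\qquad1\le\|\bar x\|\le C_\eta .$$
Consider $x^*=(\xi_1\bar x,\dots,\xi_n\bar x)$. For $k\ge1$, the left-hand side of (6.3) at this point is at least
$$(p-\sigma-p\rho^2)\xi_k^2=(1+2\eta)\sigma\xi_k^2,$$
as required. For $k=0$, condition (6.3) holds whenever $t_0\ge C_\eta\xi_1$. For such $t_0$, Lemma 7(b) gives $\nabla_xF(t_0,x^*)=0$. Also, $\|x^*\|\le C_\eta\xi_1\le R/4$.

For large $\kappa$, the function $F(t_0,\cdot)$ satisfies (1.1). By Lemmas 4 and 7, after $(n-1)m$ calls the distance to the minimizer is at least $\xi_n>\sigma/L_3$. Therefore
$$N_1\ge(n-1)m\ge(1-O(\eta))\sqrt{\kappa/2}\,\ln\min\{Q,\kappa^{7/4}\}-C_\eta\sqrt\kappa. \tag{6.5}$$

*3. Adding the first term.* Let $f_1$ be the function from Theorem 1, scaled to the parameters $(\sigma,\,1-\eta,\,L_3/2,\,R/2)$. Its dimension satisfies
$$n_1\ge(1-O(\eta))\sqrt\kappa\,\ln(Q/\kappa^{7/4})-C\sqrt\kappa .$$
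We may assume that $n'=n_1-\lceil\sqrt\kappa\rceil>0$. Otherwise $Q/\kappa^{7/4}$ is bounded and (6.5) suffices.

By (3.1), the projection of the minimizer of $f_1$ onto the last $\lceil\sqrt\kappa\rceil$ coordinates has norm at least $\kappa^{3/4}/L_3$. Let $w$ be the unit vector along this projection, and define
$$f(z,x)=f_1(z)+F(\langle w,z\rangle,x).$$
For large $\kappa$, this function has the convexity and smoothness required in (1.1).

Let $z^*$ minimize $f_1+\gamma_0\langle w,\cdot\rangle$. It is within $\gamma_0/\sigma\le C_\eta\xi_1$ of the minimizer of $f_1$. By (6.4), the value $t_0=\langle w,z^*\rangle$ is large enough for (6.3). Lemma 7(b) now shows that $(z^*,x^*)$ minimizes $f$. Its norm is at most $R$.

For $i\le n'$, let $E_i$ be spanned by the first $i$ coordinates of $z$. On these subspaces $t_0=0$, and $F$ contributes nothing to the gradient. Let $E_{n'+1}$ be the whole $z$-space, and then add the coordinates of $x$ one at a time. By Lemma 7(a), Lemma 4 applies to this sequence. Hence $N_1\ge n'+(n-1)m$. Since $\eta$ is arbitrary, the proof is complete. □

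## 7 Discussion

**1.** The results give the optimal number of calls per unit decrease of $\ln r$, where $r$ is the distance to the solution. For large $\kappa$ it is as follows.

| Distance | Gradient methods | Second-order methods |
|---|---|---|
| $L_3r/\sigma_2\gg\kappa^{7/4}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $1\ll L_3r/\sigma_2\ll\kappa^{7/4}$ | $\sqrt{\kappa/2}$ | $o(\sqrt\kappa)$ |

This answers the question in [15]. By (1.2) and (5.4), Hessians save at most $(\frac7{4\sqrt2}+o(1))\sqrt\kappa\ln\kappa$ calls in the worst case, however distant the starting point is. By (1.3), this saving is attained when $Q=\kappa^s$ with fixed $s\ge7/4$. The other lower-bound question raised in [15], on uniformly convex functions of degree three, is treated by Bai [4].

**2.** Section 7 of [15] warns that an improved rate on strongly convex functions may take effect only after Newton's method has become available. Lemma 6 is free of this defect. It applies at distances of order $\kappa^{7/4}$ times the radius $\sigma_2/L_3$ of the region of quadratic convergence.

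**3.** Formulas (1.3) and (1.4) are asymptotic, and the constants in Lemma 5 are very large. The schemes of Section 5 establish the complexity and are not proposed as practical algorithms. We do not know whether a simple method with fixed coefficients attains the same bounds. Our lower bounds are proved only for deterministic methods in unrestricted dimension. Finally, for $Q\ll\kappa^{7/4}$ the order $Q^{2/7}$ of $N_2$ is known from [2, 6, 11], but its leading constant remains open.
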